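# Universal smooth reformulations of second-order cone complementarity problems with Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Abstract** Two smooth merit functions are constructed for finite-dimensional contact problems with Coulomb friction and exact circular or elliptic cones. The first has a closed formula, inherits any prescribed finite order of differentiability from the data, and uses one nonnegative extra variable per contact. The second is unconstrained. For affine problems with a positive definite matrix, all stationary points of either function are solutions for every load if and only if the solution set is connected for every load. When this condition fails, there is a load for which every continuously differentiable reformulation with convex constraints and bounded level sets has a spurious stationary point. No smallness of the friction is assumed. If the solution of an affine problem is unique and Lipschitz continuous in the load, the second function gives a global error bound, and the gradient method converges linearly from every starting point. After normalization, the rate depends only on that Lipschitz constant.

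**Keywords** Complementarity problems · Coulomb friction · Merit functions · Stationary points

**Mathematical Subject Classifications** 90C33 · 90C30 · 74M10

Write a vector of dimension at least two as $r=(r_N,r_T)$, with a scalar normal part $r_N$, and let $K=\{r \mid r_N\ge\|r_T\|\}$. A force $r$ and a relative velocity or displacement $u$ obey the law of unilateral contact with Coulomb friction, written $(r,u)\in\mathcal C$, if

$$r\in K,\qquad u_N\ge0,\qquad r_Nu_N=0,\qquad r_N\|u_T\|+\langle r_T,u_T\rangle=0. \tag{1}$$

Split $\mathbb R^n$ into $k$ blocks, one for each contact. For continuously differentiable $F,G:\mathbb R^n\to\mathbb R^n$, we study the problem of finding $x$ such that

$$(G_i(x),F_i(x))\in\mathcal C,\qquad i=1,\dots,k. \tag{2}$$

The main case is $G(x)=x$, $F(x)=Wx+q$. We call it FC$(W,q)$, call $q$ the load, and denote its solution set by $S(q)$. The matrix $W$ is positive definite for supported elastic bodies, and for rigid bodies with independent or compliant contacts. Positive definite matrices need not be symmetric here.

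Taking the friction coefficient equal to one is only a normalization. A cone $\|Ar_T\|\le r_N$, with $A$ nonsingular, is reduced to $K$ by using $Ar_T$ and $A^{-\top}u_T$ as variables. This replaces $W$ by a congruent matrix. Arbitrary positive friction coefficients, elliptic friction and elliptic soft-finger contacts are therefore included.

De Saxcé and Feng [10] observed that (1) is equivalent to $K\ni r\perp u+\|u_T\|e_1\in K$. Thus (2) is a generalized second-order cone complementarity problem in the sense of Andreani, Friedlander, Mello and Santos [6]. Those authors sought smooth reformulations with simple bounds, on which a general-purpose minimization code would find solutions. For their first reformulation, stationary points are solutions under a definiteness condition that involves the auxiliary variables. For their second, they have no such result. They also report two practical obstacles: very small objective values far from any solution, and narrow valleys.

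Coulomb friction is a severe test of this program, because the term $\|u_T\|$ destroys both differentiability and monotonicity. In particular, the stationary point theorem of Chen and Tseng [8] does not apply. Solutions exist when $W$ is positive definite, and more generally [2], but they need not be unique. Criteria for global or local uniqueness, including determinant conditions, are given in [3,4,5,15].

For small friction, a fixed-point iteration on the normal forces is a contraction [14]. Newton methods for nonsmooth equations [4,9,13] converge under local regularity assumptions. Solvers are compared in [1,17], and a recent splitting method is proposed in [21]. We know of no earlier smooth merit function whose stationary points solve every uniquely solvable problem of this kind, and of no global linear rate that assumes only Lipschitz well-posedness.

We construct two merit functions, $\Xi$ and $\Psi$, and prove the following.

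- For positive definite $W$, both are *universal*. If for every load some $C^1$ reformulation with convex constraints and bounded level sets has no spurious stationary points, then $\Xi$ and $\Psi$ have none. This happens exactly when every $S(q)$ is connected, and in particular when every $S(q)$ is a single point (Theorem 4).
- If $\|W\|\le1$ and the solution is a $\Lambda$-Lipschitz function of $q$, the gradient method reduces $\Psi$ by a factor $\varepsilon$ in $O(\Lambda^2\log(1/\varepsilon))$ steps. The implied constant is absolute (Theorem 5).

The first statement gives frictional contact a counterpart of the $P_0$ theory for the nonnegative orthant [11,12,16]. The difficulty is that connectedness only controls certain determinants at the states of separation, sticking and sliding, whereas a smooth function must interpolate between these states. Our functions are designed so that the interpolation can be carried out along matrices of rank one, where determinants are affine.

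Section 1 introduces $\Xi$. Section 2 shows that the Fischer–Burmeister function is not universal and introduces $\Psi$. Stationary points are analyzed in Sect. 3, including those of the nonlinear problem (2). Section 4 contains the quantitative results, and Sect. 5 discusses their scope.

## 1 A box-constrained reformulation

Fix an integer $m\ge2$ and let $h(a)=\max(a,0)^m$. For one contact, put

$$b(r)=h(r_N+\|r_T\|)+h(r_N-\|r_T\|),\qquad g(r,u)=(r_N-u_N)\|u_T\|+\langle r_T,u_T\rangle,$$

and

$$\xi(r,u)=b(-r)+h(\|r_T\|^2-r_N^2)+\Big[h(h(u_N))-h\big(h(u_N)-b(r)\big)\Big]+h(g(r,u)). \tag{3}$$

The first two terms penalize forces outside the cone. The bracket penalizes a force at an open contact, and the last term enforces the direction of friction. Penalizing infeasibility and a gap separately follows Luo and Tseng [19]. The purpose of subtracting $u_N$ in $g$ is to switch off the last term wherever the bracket depends on $r$.

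With one extra variable per contact, the first reformulation is

$$\begin{array}{ll}\min&\displaystyle \Xi(x,w)=\sum_{i=1}^k\Big(\tfrac12\big(F_{iN}(x)-w_i\big)^2+\xi\big(G_i(x),(w_i,F_{iT}(x))\big)\Big),\\ \text{s.t.}& w\ge0.\end{array} \tag{4}$$

**Theorem 1** *The function $\Xi$ is nonnegative, and it is of class $C^{m-1}$ if $F$ and $G$ are. A feasible point $(x,w)$ has objective value zero if and only if $x$ solves (2) and $w_i=F_{iN}(x)$ for all $i$. For FC$(W,q)$ with $W$ positive definite, the level sets of (4) are bounded.*

*Proof* The function $h$ is $C^{m-1}$, and so is $b$ where $r_T\ne0$. Near a point with $r_T=0$ and $r_N\neq0$, $b$ is a polynomial. Since $b$ is positively homogeneous of degree $m$, it is also $C^{m-1}$ at the origin.

Likewise, $h\circ g$ is $C^{m-1}$ where $u_T\ne0$ and is homogeneous of degree $m$ in $u_T$. Its derivatives of order less than $m$ therefore tend to zero, locally uniformly, as $u_T\to0$. Hence $\xi$ is $C^{m-1}$.

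The four terms of (3) are nonnegative. Let $u_N\ge0$ and $\delta=\min(u_N,r_N+\|r_T\|)$. The bracket vanishes if $\delta\le0$. It is always at least $h(h(\delta))$, because $h(a)-h(a-a')\ge h(\min(a,a'))$ for $a,a'\ge0$. Thus $\xi(r,u)=0$ if and only if

$$\|r_T\|-r_N\le0,\qquad \min(u_N,r_N+\|r_T\|)\le0,\qquad g(r,u)\le0. \tag{5}$$

The first two conditions say that $r\in K$ and that $r=0$ or $u_N=0$. If $r=0$, the third holds automatically. If $u_N=0$, it is equivalent to the last equation of (1). So (5) is equivalent to (1), which identifies the zeros of $\Xi$.

On a level set, $|F_{iN}(x)-w_i|$ and the three quantities in (5) are bounded above for every contact. Suppose that a level set for FC$(W,q)$ is unbounded. Dividing an unbounded sequence by $\|x\|$ and passing to a limit gives a unit vector $\bar r$ with $(\bar r_i,(W\bar r)_i)\in\mathcal C$ for all $i$. But (1) implies

$$\langle r,u\rangle=-r_N\|u_T\|\le0. \tag{6}$$

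Hence $\langle\bar r,W\bar r\rangle\le0$, a contradiction. □

## 2 A planar instance and an unconstrained alternative

Consider one planar contact, with

$$W=\frac1{12}\begin{pmatrix}78&-45\\-45&26\end{pmatrix},\qquad q=\begin{pmatrix}-933\\615\end{pmatrix}. \tag{7}$$

This matrix is symmetric and positive definite. We show after Theorem 4 that it gives exactly one solution for every load.

Let $\varphi(a,a')=a+a'-\sqrt{a^2+a'^2}$. Where $u_T>0$, the Fischer–Burmeister merit function [8] of the pair $(r,u+|u_T|e_1)$ is a constant multiple of

$$\tfrac12\varphi(r_N+r_T,\,u_N+2u_T)^2+\tfrac12\varphi(r_N-r_T,\,u_N)^2 .$$

At $r=(276,204)$ we have $u=Wr+q=(96,22)$. The two values of $\varphi$ are $\varphi(480,140)=120$ and $\varphi(72,96)=48$. The gradients with respect to $r$ and $u$ are

$$p=(24,-72/5),\qquad s=(96,864/5),$$

and $p+W^\top s=0$. So $r$ is stationary but is not a solution. Unique solvability does not protect the standard merit function.

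We shall see that $\Xi$ does not have this defect. However, its high powers make it flat near its zeros. Our second function is comparable to the square of a Lipschitz residual.

For one contact, let $\Pi(z)$ have normal part $\max(z_N,0)$, and let its tangential part be the projection of $z_T$ onto the ball of that radius centered at the origin. The optimality conditions of the two projections give the equation of Alart and Curnier [4]:

$$(r,u)\in\mathcal C\iff r=\Pi(r-u). \tag{8}$$

For $t>0$ we use the quadratic smoothing of the positive part [22],

$$[a]_t=\begin{cases}0,&a\le-t,\\ (a+t)^2/(4t),&|a|\le t,\\ a,&a\ge t.\end{cases}$$

It satisfies $[a]_t\ge\max(a,0)$. Its derivatives in $a$ and $t$ lie in $[0,1]$ and $[0,1/4]$, respectively. Define

$$\sigma=[z_N-2t]_t,\qquad \eta=\sigma+3t+\big[\|z_T\|-\sigma-2t\big]_t,\qquad \Pi_t(z)=\Big([z_N]_t,\ \frac\sigma\eta\,z_T\Big). \tag{9}$$

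The order of the two transitions matters: the friction radius $\sigma$ becomes positive only for $z_N>t$, where the normal part is already linear.

As $t\downarrow0$, $\Pi_t(z)$ tends to $\Pi_0(z):=\Pi(z)$. In the manner of Lieberman's regularized distance [18], we let the residual determine the smoothing parameter through the scalar equation

$$12\,t=\|r-\Pi_t(r-u)\|,\qquad t\ge0. \tag{10}$$

With $\psi(r,u)=t^2/2$, the second reformulation is

$$\min_{x\in\mathbb R^n}\ \Psi(x)=\sum_{i=1}^k\psi(G_i(x),F_i(x)). \tag{11}$$

**Theorem 2** *Equation (10) has a unique solution, and this solution satisfies*

$$6t\le\|r-\Pi(r-u)\|\le18t. \tag{12}$$

*In particular, the zeros of $\Psi$ are the solutions of (2). The function $\psi$ is differentiable, and its gradient is Lipschitz continuous with an absolute constant $L$.*

*Proof* Let $t>0$. Write $z_T=\zeta d$, with $\zeta=\|z_T\|$ and $\|d\|=1$, and put $T=\sigma z_T/\eta$. Note that

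$$\eta\ge\max(\sigma+3t,\ \zeta+t).$$

Let $\theta\in[0,1]$ be the derivative of $[\,\cdot\,]_t$ at $\zeta-\sigma-2t$. That bracket vanishes for $\zeta\le t$, so the norm causes no loss of differentiability. Regarding $T$ as a function of $(\sigma,z_T,t)$, we find

$$C:=\frac{\partial T}{\partial z_T}=\frac\sigma\eta\Big(I-\frac{\theta\zeta}\eta dd^\top\Big),\qquad \frac{\partial T}{\partial\sigma}=\chi d,\qquad \chi=\frac\zeta\eta\Big(1-\frac\sigma\eta\Big)+\frac{\sigma\theta\zeta}{\eta^2}. \tag{13}$$

Let $c_1$ be the eigenvalue of $C$ in the direction $d$. Then

$$0\le\chi\le 1-\frac\sigma\eta+\frac{\sigma\theta\zeta}{\eta^2}=1-c_1\le1. \tag{14}$$

We have $|\partial_t\sigma|\le2$, and $|\partial_t\eta|\le13/4$ when $\sigma$ is held fixed. Since $\sigma\zeta\le\eta^2$, it follows that

$$\|\partial_t\Pi_t(z)\|\le\tfrac14+2+\tfrac{13}4<6.$$

So $t\mapsto\|r-\Pi_t(r-u)\|/12$ is a contraction of $[0,\infty)$ with factor $1/2$. This gives existence, uniqueness and (12).

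Outside $\mathcal C$ we have $t>0$, and the implicit function theorem applies. Let $P$ be the Jacobian of $\Pi_t$ at $z=r-u$, and let $e=(r-\Pi_t(z))/(12t)$, a unit vector. Differentiating (10) gives

$$\nabla_r\psi=(I-P)^\top v,\qquad \nabla_u\psi=P^\top v,\qquad v=\frac{t\,e}{12+\langle e,\partial_t\Pi_t(z)\rangle}. \tag{15}$$

In particular, $t/18\le\|v\|\le t/6$. Since $P$ is bounded, $\nabla t=O(1)$ and $\nabla\psi=O(t)$. Together with (12), this shows that $\psi$ is $C^1$, with zero gradient on $\mathcal C$.

It remains to bound the variation of the gradient. All constants below are independent of the dimension. As functions of $(z,t)$, the quantities $[z_N]_t$, $\sigma$ and $\eta$ have bounded gradients, with local Lipschitz constants $O(1/t)$. For $0\le\sigma\le\eta$ and $\|z_T\|\le\eta$, the map $(\sigma,z_T,\eta)\mapsto\sigma z_T/\eta$ has bounded first derivatives and second derivatives $O(1/\eta)=O(1/t)$.

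Consequently $P$, $\partial_t\Pi_t$ and $e$ are bounded functions of $(r,u)$, with local Lipschitz constants $O(1/t)$. By (15), $\nabla\psi$ is locally Lipschitz outside $\mathcal C$ with an absolute constant. It is continuous and vanishes on $\mathcal C$, so the same constant is valid globally. □

## 3 Conditions on stationary points

The map $\Pi$ is smooth on the three regions $z_N<0$, $z_N>\|z_T\|$ and $0<z_N<\|z_T\|$. They correspond to separation, sticking and sliding. Its Jacobians there are $0$, $I$ and

$$J(d,c)=\begin{pmatrix}1&0\\ d&c(I-dd^\top)\end{pmatrix},$$

where $d=z_T/\|z_T\|$ and $c=z_N/\|z_T\|$.

We call $0$, $I$ and all $J(d,c)$ with $\|d\|=1$, $0\le c\le1$, the *modes* of a contact. A *mode matrix* is a block diagonal $n\times n$ matrix whose blocks are modes. On $\mathbb R^n$, let $\Pi$ act blockwise. Its Jacobians at points whose blocks all lie in the three regions are dense in the set of mode matrices. We also write $E=e_1e_1^\top$ for a single block.

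Call a pair $(p,s)$ of vectors of one block *admissible* if one of the following holds:

- (A) $\langle p_T,s_T\rangle>0$ and $|p_N|\le\|p_T\|$;
- (B) $s_T=0$ and $|p_N|<\|p_T\|$;
- (C) $s_T=0$ and $p_Ns_N\ge0$.

A function of a matrix is *rank-one affine* if it is affine along every line whose direction has rank one. Minors have this property, a fact much used in the calculus of variations [7]. Every rank-one affine $f$ satisfies

$$f(E)=\tfrac12f(J(d,0))+\tfrac12f(J(-d,0)). \tag{16}$$

**Lemma 1** *Let $(p,s)$ be admissible and $v=p+s$. There are a matrix $J$, finitely many matrices $J^j$, and positive weights $\lambda_j$ with sum one, such that*

$$s=J^\top v,\qquad p=(I-J)^\top v,\qquad f(J)=\sum_j\lambda_jf(J^j)$$

*for every rank-one affine $f$. Each $J^j$ is a mode or $E$, and at least one belongs to $\{0,E,I\}$.*

*Proof* In case (C), choose $a\in[0,1]$ with $av_N=s_N$ and take $J=aE$. Then $J^\top v=s$ and $f(J)=(1-a)f(0)+af(E)$. Here and below, terms of weight zero are dropped.

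In the other cases, put $d=p_T/\|p_T\|$ and $\tau=-p_N/\|p_T\|\in[-1,1]$, and let

$$J_\tau(c)=\begin{pmatrix}1&0\\ \tau d&c(I-dd^\top)\end{pmatrix}.$$

This matrix lies on the segment between $J(d,c)$ and $J(-d,c)$, whose direction has rank one.

In case (B), take $J=J_\tau(0)$. Then $J^\top v=(v_N+\tau\|p_T\|,0)=s$. Moreover $|\tau|<1$, and for the appropriate sign,

$$f(J)=(1-|\tau|)f(E)+|\tau|f(J(\pm d,0)).$$

In case (A), let $\lambda=\|p_T\|/\langle d,v_T\rangle$, which lies in $(0,1)$. Take $J=(1-\lambda)I+\lambda J_\tau(1)$. Since

$$J_\tau(1)-I=\begin{pmatrix}0\\ d\end{pmatrix}\begin{pmatrix}\tau\\ -d\end{pmatrix}^{\!\top},$$

we get $J^\top v=v+\|p_T\|(\tau,-d)=v-p=s$. This difference has rank one, so

$$f(J)=(1-\lambda)f(I)+\lambda\frac{1+\tau}2f(J(d,1))+\lambda\frac{1-\tau}2f(J(-d,1)).\qquad\square$$

The next two lemmas show that both merit functions produce only admissible pairs. In the first, $\nu$ is the multiplier of the bound in (4).

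**Lemma 2** *Let $u_N\ge0$, $\nu\ge0$ and $\nu u_N=0$. Then the pair $p=\nabla_r\xi(r,u)$, $s=\nabla_u\xi(r,u)-\nu e_1$ is admissible. If $p=s=0$, then $\xi(r,u)=0$.*

*Proof* Put $\alpha=h'(g(r,u))$ and $\gamma=h'(h(u_N)-b(r))$, and let $p^0$ be the gradient of the first two terms of (3). Then

$$p=p^0+\gamma\nabla b(r)+\alpha(\|u_T\|,u_T).$$

If $r\in K$, then $p^0=0$. If $\|r_T\|>|r_N|$, then $p^0$ is a combination of $(-\|r_T\|,r_T)$ and $(-r_N,r_T)$ with positive coefficients. In that case

$$p^0=\beta(-\rho,r_T),\qquad\beta>0,\qquad -\|r_T\|<r_N<\rho<\|r_T\|. \tag{17}$$

(a) Suppose that $\alpha>0$. Then $g>0$, so $u_T\ne0$ and $r_N+\|r_T\|>u_N\ge0$. Hence $b(r)>h(u_N)$ and $\gamma=0$. With $\hat u=u_T/\|u_T\|$, we have

$$s_T=\alpha\big(r_T+(r_N-u_N)\hat u\big).$$

If $r\in K$, then $p_N=\|p_T\|$ and $\langle p_T,s_T\rangle=\alpha^2g>0$, so (A) holds.

If $r\notin K$, then $\|r_T\|>|r_N|$ and also $\|r_T\|>|r_N-u_N|$. From (17),

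$$\begin{aligned}\|p_T\|^2-p_N^2&=2\alpha\beta\big(\rho\|u_T\|+\langle r_T,u_T\rangle\big)+\beta^2(\|r_T\|^2-\rho^2)\ge2\alpha\beta g>0,\\ \langle p_T,s_T\rangle&=\alpha^2g+\alpha\beta\big(\|r_T\|^2+(r_N-u_N)\langle r_T,\hat u\rangle\big)>0.\end{aligned}$$

So (A) holds again.

(b) Suppose that $\alpha=0$. Then $s_T=0$ and $s_N=\omega-\nu$, where

$$\omega=h'(u_N)\big(h'(h(u_N))-\gamma\big)\ge0.$$

The number $\omega$ is positive exactly when $u_N>0$ and $b(r)>0$. There are three possibilities.

(i) If $\|r_T\|>|r_N|$, then $\gamma\nabla b(r)$ is a nonnegative multiple of $(\|r_T\|,r_T)$. By (17), $|p_N|<\|p_T\|$, which is (B).

(ii) If $-r\in K$ and $r\ne0$, then $b(r)=0$ and $\nabla b(r)=0$. Thus $p=-(\nabla b)(-r)$ has $p_N<0$, while $s_N=-\nu\le0$. This is (C).

(iii) If $r\in K$, then $p=\gamma\nabla b(r)$ and $p_N\ge0$. When $u_N=0$, we have $\gamma=0$ and $p=0$. When $u_N>0$, we have $s_N=\omega\ge0$. In both cases (C) holds.

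Finally, $p=0$ is possible only in (b)(iii). If also $s=0$, then $u_N=0$ or $b(r)=0$, and all four terms of (3) vanish. □

**Lemma 3** *The pair $p=\nabla_r\psi(r,u)$, $s=\nabla_u\psi(r,u)$ is admissible, and $\|p+s\|\ge\sqrt{2\psi(r,u)}/18$.*

*Proof* On $\mathcal C$ both vectors vanish. Elsewhere, the inequality follows from (15).

If $\sigma=0$, then $P=aE$ with $a\in[0,1]$, so (C) holds.

If $\sigma>0$, the normal part of $\Pi_t$ has derivative one. With $a=\partial\sigma/\partial z_N\in[0,1]$, formulas (13) and (15) give

$$s_T=Cv_T,\qquad p_T=(I-C)v_T,\qquad p_N=-a\chi\langle d,v_T\rangle.$$

By (14),

$$|p_N|\le(1-c_1)|\langle d,v_T\rangle|=|\langle d,p_T\rangle|\le\|p_T\|.$$

The symmetric matrix $C$ has all its eigenvalues in $(0,1)$. Thus (A) holds if $v_T\neq0$. If $v_T=0$, then $p=0$ and $s_T=0$, so (C) holds. □

We first treat the nonlinear problem.

**Theorem 3** *Let $(x^*,w^*)$ be a stationary point of (4), or let $x^*$ be a stationary point of (11). Define*

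$$H(J)=(I-J)G'(x^*)+JF'(x^*).$$

*Assume that $\det H(J)\ge0$ for every mode matrix $J$, and that $\det H(J)>0$ for every block diagonal $J$ with blocks in $\{0,E,I\}$. Then the objective value is zero and $x^*$ solves (2).*

*Proof* For (4), stationarity in $w_i$ means that

$$F_{iN}(x^*)-w_i^*=\frac{\partial\xi}{\partial u_N}-\nu_i,\qquad\nu_i\ge0,\qquad\nu_iw_i^*=0.$$

Let $(p_i,s_i)$ be the corresponding pair of Lemma 2, so that $s_{iN}=F_{iN}(x^*)-w_i^*$. For (11), take the pair of Lemma 3. In both cases, stationarity in $x$ reads

$$G'(x^*)^\top p+F'(x^*)^\top s=0.$$

Apply Lemma 1 to each contact, and let $J$ be the resulting block diagonal matrix. With $v=p+s$, the last equation becomes $H(J)^\top v=0$.

The function $\det H(\cdot)$ is rank-one affine in each block. Expanding one block after another expresses $\det H(J)$ as a combination, with positive weights, of its values at matrices whose blocks are modes or $E$. By (16) and the first assumption, all these values are nonnegative. At least one of the matrices has all its blocks in $\{0,E,I\}$, and its value is positive.

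Hence $H(J)$ is nonsingular, $v=0$, and $p=s=0$. Lemmas 2 and 3 show that the objective value is zero. □

To compare (4) and (11) with all other reformulations, we use a broad definition. A *faithful reformulation* of FC$(W,q)$ is a problem $\min\{\Theta(y)\mid y\in B\}$ with the following properties:

- $B$ is a nonempty closed convex set in a space of any finite dimension, $\Theta$ is $C^1$ near $B$, and its level sets in $B$ are bounded;
- some continuous map takes the set of global minimizers onto $S(q)$;
- every stationary point is a global minimizer.

The set, the function and the map may depend on $W$ and $q$ in any way.

**Theorem 4** *Let $W$ be positive definite. Then $S(q)$ is nonempty for every $q$, and the following statements are equivalent.*

*(a) For every $q$, all stationary points of (4) have objective value zero.*

*(b) For every $q$, all stationary points of (11) have objective value zero.*

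*(c) For every $q$, FC$(W,q)$ has a faithful reformulation.*

*(d) For every $q$, the set $S(q)$ is connected.*

*(e) For every mode matrix $J$, $\det(I-J+JW)\ge0$.*

*In particular, (a) and (b) hold if the solution is unique for every load.*

*Proof* Define

$$\Phi(z)=z+(W-I)\Pi(z). \tag{18}$$

By (8), $\Pi$ maps $\Phi^{-1}(-q)$ homeomorphically onto $S(q)$, with inverse $r\mapsto r-Wr-q$.

Deform $W$ to $I$ along a segment. The matrices $W'$ on this segment are uniformly positive definite. By (6), every solution of FC$(W',q)$ satisfies $\langle r,W'r\rangle\le-\langle r,q\rangle$. The zeros of $\Phi+q$ therefore stay bounded during the deformation. Since $\Phi$ is the identity when $W=I$, the Brouwer degree of $\Phi+q$ on a large ball is one. In particular, $S(q)\neq\emptyset$.

*(e) implies (a) and (b).* If all blocks of $J$ are in $\{0,E,I\}$, then $\det(I-J+JW)$ is a principal minor of $W$, the empty minor being one. It is therefore positive, and Theorem 3 applies.

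*Either (a) or (b) implies (c).* Since solutions exist, the global minimizers of (4) and (11) are their zeros. The level sets of (4) are bounded by Theorem 1. On a level set of $\Psi$, the residual $x-\Pi(x-Wx-q)$ is bounded by (12). As $\Pi$ is continuous and positively homogeneous, an unbounded level set would give a unit vector in $S(0)$, contrary to (6). Thus the reformulation in question is faithful.

*(c) implies (d).* By Lemma 4 in the Appendix, the global minimizers of a faithful reformulation form a connected set. Its continuous image $S(q)$ is connected.

*(d) implies (e).* This step parallels the linear complementarity case [16]. Suppose that the determinant is negative for some mode matrix $J$. By density, we may assume that $J=\Pi'(z^0)$, where $\Pi$ is smooth near $z^0$. Then

$$\det\Phi'(z^0)=\det(I+(W-I)J)=\det(I+J(W-I))<0.$$

For $q=-\Phi(z^0)$, the point $z^0$ is an isolated zero of $\Phi+q$ of index $-1$. The total degree is one, so there is another zero. Hence $S(q)$ is disconnected. □

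For one planar contact, the four determinants in (e) are $1$, $\det W$ and $W_{11}\pm W_{12}$. Condition (e) is then $|W_{12}|\le W_{11}$, which does not follow from positive definiteness.

For the matrix in (7), all four determinants are positive. Each $S(q)$ is connected by Theorem 4, and it is finite because the four linear pieces of $\Phi$ are nonsingular. This proves the uniqueness claimed in Sect. 2.

## 4 Error bounds and rate of convergence

We now turn to the two obstacles reported in [6]. For a Lipschitz well-posed problem, a small value of $\Psi$ certifies proximity to the solution, and a small gradient certifies a small value.

Multiplying $W$ and $q$ by the same positive number does not change the solutions, so we normalize $\|W\|\le1$. Definiteness is needed only in the last part of the theorem.

**Theorem 5** *Let $\|W\|\le1$. Suppose that FC$(W,q)$ has a unique solution $r(q)$ for every $q$, and that $r(\cdot)$ is $\Lambda$-Lipschitz.*

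*(a) For all $x$ and $q$,*

$$\|x-r(q)\|\le54\Lambda\sqrt{2\Psi(x)},\qquad\sqrt{2\Psi(x)}\le54\Lambda\|\nabla\Psi(x)\|. \tag{19}$$

*(b) From every $x^0$, the iteration $x^{j+1}=x^j-\nabla\Psi(x^j)/(2L)$ converges to $r(q)$, and*

$$\Psi(x^j)\le\Big(1-\frac1{2L(54\Lambda)^2}\Big)^j\,\Psi(x^0).$$

*Conversely, let $W$ be positive definite, and suppose that $\sqrt{2\Psi(x)}\le M\|\nabla\Psi(x)\|$ for all $x$ and $q$. Then the solution is unique for every load and is $M/4$-Lipschitz in the load.*

*Proof* (a) The map $\Phi$ in (18) is a homeomorphism, since $\Phi^{-1}(-q)=r(q)-Wr(q)-q$. Moreover, $\Pi(z)=r(-\Phi(z))$.

Let $\Pi$ be smooth near $z$, and put $J=\Pi'(z)$. The Lipschitz assumption gives

$$\|Jy\|\le\Lambda\|\Phi'(z)y\|\quad\text{for all }y,\qquad\text{where }\Phi'(z)=I+(W-I)J.$$

If $\Phi'(z)y=0$, then $Jy=0$ and hence $y=0$. So $\Phi'(z)$ is nonsingular and $\|J\Phi'(z)^{-1}\|\le\Lambda$. Taking $J=I$ shows that $\Lambda\ge\|W^{-1}\|\ge1$.

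A homeomorphism of $\mathbb R^n$ has the same local degree at all points, and $\Phi'=I$ where all contacts separate. Thus $H(J)=I+J(W-I)$ satisfies $\det H(J)=\det\Phi'(z)>0$. From the identity

$$H(J)^{-1}=I-J\Phi'(z)^{-1}(W-I)$$

we obtain

$$\det H(J)>0,\qquad\|H(J)^{-1}\|\le1+2\Lambda\le3\Lambda. \tag{20}$$

The bound on the inverse is uniform, so (20) extends by density to all mode matrices.

Now fix $x$ and $q$. Form $p$, $s$, $v$ and $J$ from Lemmas 3 and 1, as in the proof of Theorem 3. Then

$$\nabla\Psi(x)=H(J)^\top v,\qquad\|v\|\ge\sqrt{2\Psi(x)}/18.$$

The determinant of $H(\cdot)$ and all entries of its adjugate are rank-one affine in each block. By Lemma 1 and (16), their values at $J$ are averages of their values at mode matrices $J^j$, all with the same weights $\lambda_j$. Therefore $\det H(J)>0$ and

$$H(J)^{-1}=\frac{\sum_j\lambda_j\det H(J^j)\;H(J^j)^{-1}}{\sum_j\lambda_j\det H(J^j)}.$$

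This is a convex combination of matrices of norm at most $3\Lambda$. Hence $\|v\|\le3\Lambda\|\nabla\Psi(x)\|$, which proves the second inequality in (19).

For the first, let $R=x-\Pi(x-Wx-q)$. By (8), the vector $x-R$ solves the problem with load $q+(W-I)R$. So

$$\|x-r(q)\|\le(1+2\Lambda)\|R\|\le3\Lambda\|R\|,$$

and $\|R\|\le18\sqrt{2\Psi(x)}$ by (12).

(b) The gradient of $\Psi$ is Lipschitz with constant $L(1+\|W\|^2)\le2L$. Hence

$$\Psi(x^{j+1})\le\Psi(x^j)-\frac1{4L}\|\nabla\Psi(x^j)\|^2.$$

As in Polyak's argument [20], the second inequality in (19) gives the stated rate. The first then gives convergence of the iterates.

For the converse, let $\phi=\sqrt{2\Psi}$, so that $\|\nabla\phi\|\ge1/M$ outside $S(q)$. Given $x$ and $M'>M$, the function $y\mapsto\phi(y)+\|y-x\|/M'$ has a minimizer. This minimizer lies in $S(q)$, since otherwise $\|\nabla\phi(y)\|\le1/M'$. Letting $M'\downarrow M$ yields

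$$\operatorname{dist}(x,S(q))\le M\phi(x).$$

All modes have norm at most $\sqrt2$, so $\Pi$ is $\sqrt2$-Lipschitz. For $x\in S(q')$, inequality (12) therefore gives

$$\phi(x)\le\frac{\sqrt2}6\|q-q'\|\le\frac14\|q-q'\|.$$

Thus $S(\cdot)$ is $M/4$-Lipschitz in the Hausdorff distance.

Every $S(q)$ is connected by Theorem 4. Since $\Phi:\mathbb R^n\to\mathbb R^n$ is semialgebraic, $S(q)$ is finite for a dense set of loads, and for those loads it is a single point. By Hausdorff continuity, it is a single point for all loads. □

For positive definite $W$ with $\|W\|\le1$, the best constants in Theorem 5 thus satisfy

$$4\Lambda\le M\le54\Lambda,$$

whatever the number of contacts. In this sense the conditioning of $\Psi$ agrees, up to absolute factors, with that of the contact problem itself.

## 5 Conclusions

For affine frictional contact with a positive definite matrix, Theorem 4 determines exactly when smooth minimization with simple constraints and bounded level sets can be free of spurious stationary points for all loads. The only obstruction is a disconnected solution set. In its absence, both fixed formulas (4) and (11) work, so every descent method whose limit points are stationary approaches the solution set. The determinant condition need not be checked in order to run such a method.

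The two reformulations have different merits. The function $\Xi$ is explicit and can be given any finite order of smoothness that the data possess. The function $\Psi$ has a Lipschitz gradient for affine data, and under Lipschitz well-posedness it satisfies the global estimates of Theorem 5. One gradient of $\Psi$ costs a product with $W$, a product with $W^\top$, and one scalar equation (10) per contact. Theorem 5 assumes exact evaluation; the contraction in Theorem 2 halves the error in (10) at each step.

The hypotheses of Theorems 4 and 5 concern all loads, and we do not claim universality for a single prescribed load. Singular matrices arising from redundant rigid contacts, and polyhedral friction cones in space, are not covered by these two theorems. For nonlinear $F$ and $G$, we have proved the sufficient condition of Theorem 3. No numerical comparison with existing solvers has been made.

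## Appendix

The following is a standard mountain pass argument. Facchinei [11] used the same principle to prove connectedness of solution sets of $P_0$ complementarity problems. We include a proof for convex constraints.

**Lemma 4** *Let $B$ be a nonempty closed convex set in a finite-dimensional space. Let $\Theta$ be $C^1$ near $B$, with bounded level sets in $B$. If every stationary point of $\Theta$ on $B$ is a global minimizer, then the set of global minimizers is connected.*

*Proof* Let $y^0,y^1$ be minimizers, with value $c_0$. For $c\ge c_0$, let $D_c$ be the connected component of $y^0$ in $\{y\in B\mid\Theta(y)\le c\}$. Since $B$ is convex,

$$c^*=\inf\{c\mid y^1\in D_c\}$$

is finite. The set $D=\bigcap_{c>c^*}D_c$ is a nested intersection of compact connected sets, so it is compact and connected. It contains $y^0$ and $y^1$, and $\Theta\le c^*$ on it. It suffices to show that $c^*=c_0$.

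Suppose that $c_0<c'<c^*$, and put $\delta(y)=\operatorname{proj}_B(y-\nabla\Theta(y))-y$. This continuous field vanishes exactly at the stationary points, and $\langle\nabla\Theta,\delta\rangle\le-\|\delta\|^2$. Uniformly on $D$,

$$\Theta(y+\varepsilon\delta(y))\le\Theta(y)-\varepsilon\|\delta(y)\|^2+o(\varepsilon).$$

On the compact set $D\cap\{\Theta\ge c'\}$, the norm of $\delta$ is bounded away from zero. For small $\varepsilon>0$, the image of $D$ under $y\mapsto y+\varepsilon\delta(y)$ is therefore a compact connected subset of $B$ on which $\Theta<c^*$. It still contains $y^0$ and $y^1$, which contradicts the definition of $c^*$. □
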